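\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assm}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Lap}{\mathcal{L}}

\begin{document}
\title{An elementary proof of the long-time asymptotics of linear Hawkes processes with long-range interactions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the linear Hawkes process on $\Z$ with bounded baseline intensities and interactions proportional to $|i-j|^{-1-\alpha}$. We give a short proof of Belmabrouk's subcritical and supercritical laws of large numbers, with one argument for all $\alpha>0$. As in the original statement, the supercritical result assumes that the baseline intensities have a spatial average and that the memory kernel is bounded by an exponential whose rate is below the Malthusian parameter. Stable laws and local limit theorems are replaced by a summation by parts for uniform random variables. The Tauberian arguments are replaced by a scalar renewal lemma, whose short proof is included.
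\end{abstract}

\section{Introduction}

A Hawkes process \cite{Hawkes} is a counting process in which every event raises the rate of later events. In the multivariate version, each site $i$ of a graph carries a counting process $Z^i$, and an event at one site excites the others. A basic question is how fast $Z^i_t$ grows, and whether the answer depends on the site.

Delattre, Fournier and Hoffmann \cite{DFH} constructed these processes on infinite graphs and answered this question for linear nearest-neighbor interactions on $\Z^d$. In the subcritical regime the growth is linear, with a slope that depends on the site. In the supercritical regime it is exponential, and only the spatial average $\bar\mu$ of the baseline intensities $(\mu_i)$ appears in the limit. Belmabrouk \cite{Bel} extended both laws of large numbers to an interaction matrix $A$ on $\Z$ with entries proportional to $|i-j|^{-1-\alpha}$.

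Most of the work in \cite{Bel} concerns the supercritical regime, and its central step is the convergence
\begin{equation}\label{eq:central}
(A^n\mu)_i\underset{n\to\infty}{\longrightarrow}\bar\mu .
\end{equation}
It is obtained there by comparing $A^n$ with an $\alpha$-stable density. This requires a local limit theorem, separate truncations for $\alpha\le1$ and $\alpha>1$, and a final argument taken from \cite{DFH}. The resulting statement, \cite[Lemma~3.1(ii)]{Bel}, is restricted to $\alpha<2$. The rest of the proof uses a second local limit theorem and two applications of a Tauberian theorem.

In this paper, we prove \eqref{eq:central} for all $\alpha>0$ without identifying either the scale or the limit law of the random walk with transition matrix $A$. Its step law is a mixture of uniform laws on the sets $\{\pm1,\dots,\pm r\}$, and we condition on the radii $r$. If one radius is comparable to the spread of the walk, that step alone performs the averaging. Otherwise, a summation by parts over all the steps does. The two estimates combine into a single inequality, \eqref{eq:key} below. The same lemma, applied to the indicator of a site, gives the decay needed to control the fluctuations of $Z^i$. What remains is a scalar renewal equation that involves neither $\alpha$ nor $\mu$.

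Our contribution is this proof of \eqref{eq:central}; the tools are known. The series expansion of $Z$, the martingale estimate and the appeal to renewal theory follow \cite{DFH}, and the first two are also used in \cite{Bel}. Writing a monotone law as a mixture of uniform laws is Khintchine's representation (see \cite{Jones} for the discrete case). The summation by parts is the Stein kernel identity of the uniform law, and bounding the error by the variance of the kernel is standard in Stein's method \cite{Stein,LRS}. For symmetric unimodal steps, Bianchi, Cristadoro, Lenci and Ligab\`o \cite[Lemmas~A.4 and~A.5]{BCLL} obtain a limit like \eqref{eq:central} from the preservation of symmetric unimodality under convolution. That argument does not apply here, because $A(i,i)=0$.

Section~\ref{sec:results} describes the model and states the two theorems. They are proved in Sections~\ref{sec:super} and~\ref{sec:sub}. Appendix~\ref{app} proves the classical renewal lemma that we use. Apart from textbook facts, the only result taken without proof is the existence and uniqueness of the process.

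\section{Main results}\label{sec:results}

Fix $\alpha>0$. Let $a(0)=0$ and $a(j)=c(\alpha)|j|^{-1-\alpha}$ for $j\in\Z\setminus\{0\}$, where $c(\alpha)$ is such that $\sum_j a(j)=1$. The matrix $A(i,j)=a(j-i)$ is symmetric and stochastic. For functions on $[0,\infty)$ we write
\[
(f\star g)(t)=\int_0^t f(t-s)g(s)\,ds,\qquad \Lap_f(z)=\int_0^\infty e^{-zt}f(t)\,dt .
\]
Given independent Poisson measures $\pi^i$ on $[0,\infty)^2$ with intensity $ds\,dz$, the model is
\begin{equation}\label{eq:model}
Z^i_t=\int_0^t\!\int_0^\infty \mathbf 1_{\{z\le\lambda^i_s\}}\,\pi^i(ds\,dz),
\qquad
\lambda^i_t=\mu_i+\sum_{j\in\Z}A(i,j)\int_0^{t-}\varphi(t-s)\,dZ^j_s .
\end{equation}

\begin{assm}\label{hyp}
The sequence $(\mu_i)_{i\in\Z}$ is non-negative and bounded. The kernel $\varphi$ is non-negative and measurable, and $\Lap_\varphi(\beta)<\infty$ for some $\beta>0$.
\end{assm}

The condition on $\Lap_\varphi$ is no restriction, since it follows from the other hypotheses of each theorem below.

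Let $p_0=1$ and $p_i=|i|^{-1-\alpha}$ for $i\ne0$. One of $|i|$ and $|j-i|$ is at least $|j|/2$, so $p_ip_{j-i}\le 2^{1+\alpha}p_j(p_i+p_{j-i})$. Summing over $i$ gives a constant $K\ge1$ such that
\begin{equation}\label{eq:weights}
\sum_i p_iA(i,j)\le Kp_j\qquad\text{for all }j\in\Z .
\end{equation}
By \cite[Theorem~6]{DFH}, if \eqref{eq:weights} holds, $\sum_ip_i\mu_i<\infty$ and $\varphi$ is locally integrable, then \eqref{eq:model} has a pathwise unique solution satisfying
\begin{equation}\label{eq:class}
\sum_i p_i\,\E[Z^i_t]<\infty\qquad\text{for all }t\ge0 .
\end{equation}
As in \cite{Bel}, $Z$ denotes this solution. The regime is determined by $I=\int_0^\infty\varphi(t)\,dt\in[0,\infty]$.

\subsection{Subcritical regime}

For $I<1$, put $Q=\sum_{n\ge0}I^nA^n$.

\begin{theorem}[{\cite[Theorem~2.2]{Bel}}]\label{thm:sub}
Let $\alpha>0$, let Assumption~\ref{hyp} hold, and suppose that $I<1$. For every $i\in\Z$,
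\[
\E\Big|\frac{Z^i_t}{t}-\sum_{j\in\Z}Q(i,j)\mu_j\Big|\underset{t\to\infty}{\longrightarrow}0 .
\]
\end{theorem}

\subsection{Supercritical regime}

\begin{theorem}[{\cite[Theorem~2.3]{Bel}}]\label{thm:sup}
Let $\alpha>0$, let Assumption~\ref{hyp} hold, and suppose that $I>1$. Suppose that $\theta>0$ satisfies $\Lap_\varphi(\theta)=1$, that $\varphi(t)\le Ce^{\kappa t}$ for all $t\ge0$ with some $C>0$ and $\kappa<\theta$, and that the limit
\[
\bar\mu=\lim_{r\to\infty}\frac1{2r+1}\sum_{|j|\le r}\mu_j
\]
exists. Put $\bar m=\int_0^\infty t\varphi(t)e^{-\theta t}\,dt$. For every $i\in\Z$,
\[
\E\Big|e^{-\theta t}Z^i_t-\frac{\bar\mu}{\theta^2\bar m}\Big|\underset{t\to\infty}{\longrightarrow}0 .
\]
\end{theorem}

\section{Proof in the supercritical regime: Theorem~\ref{thm:sup}}\label{sec:super}

The proof uses three lemmas. The first concerns only space and is the main step. We write $\|V\|_2=\E[V^2]^{1/2}$.

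\begin{lemma}\label{lem:space}
Let $\alpha>0$, and let $(x_j)_{j\in\Z}$ be a bounded real sequence such that $(2r+1)^{-1}\sum_{|j|\le r}x_j\to\bar x$ as $r\to\infty$. Then $(A^nx)_i\to\bar x$ for every $i\in\Z$. In particular, taking $x=\mathbf 1_{\{i\}}$, we have $A^n(i,i)\to0$.
\end{lemma}

\begin{proof}
Let $S_n$ be the random walk started at $0$ with step law $a$, and put
\[
\nu(j)=\tfrac12(x_{i+j}+x_{i-j})-\bar x .
\]
By symmetry, $(A^nx)_i-\bar x=\E[\nu(S_n)]$. After rescaling $x$, we may assume that $|\nu|\le1$.

Define $F:\Z\to\mathbb R$ by $F(0)=0$ and $F(j+1)-F(j)=\nu(j)$. Since $x$ is bounded, shifting a window by $i$ changes its sum by $O(1)$, so $\sum_{|j|\le r}\nu(j)=o(r)$. As $\nu$ is even, this gives $F(j)=o(|j|)$ as $|j|\to\infty$. Hence
\[
\delta_n:=\sup_{j\in\Z}\frac{|F(j)|}{|j|+\sqrt n}\underset{n\to\infty}{\longrightarrow}0 .
\]

\emph{Step 1: uniform steps.} Fix integers $r_1,\dots,r_n\ge1$. Let $S$ be a sum of $n$ independent variables, the $k$-th being uniform on $\{\pm1,\dots,\pm r_k\}$. Put $b=\E[\nu(S)]$ and $\rho=(\sum_kr_k^2)^{1/2}\ge\sqrt n$. We claim that
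\begin{equation}\label{eq:key}
\Big(1-\frac n{\rho^2}\Big)\,b^2\le48\,\delta_n .
\end{equation}
The steps are centered, so $\|S\|_2\le\rho$. By the definition of $\delta_n$, every integer-valued random variable $V$ satisfies
\begin{equation}\label{eq:FV}
\|F(V)\|_2\le\delta_n(\|V\|_2+\rho).
\end{equation}
Realize the $k$-th step as $Y_k-(r_k+1)B_k$, where $Y_k$ is uniform on $\{1,\dots,r_k\}$, $B_k$ is uniform on $\{0,1\}$, and all these variables are independent. Then $S-Y_k$ is independent of $Y_k$. We average over $Y_k$ in two ways.

First, the plain average telescopes:
\[
r_kb=\E\big[F(S-Y_k+r_k+1)-F(S-Y_k+1)\big].
\]
Both arguments of $F$ are within distance $r_k\le\rho$ of $S$, so \eqref{eq:FV} gives
\begin{equation}\label{eq:one}
|b|\max_kr_k\le6\,\delta_n\rho .
\end{equation}

Second, the weight $y(r-y)$ vanishes at $y=0$ and $y=r$, so summation by parts gives, for $v\in\Z$,
\[
\sum_{y=1}^r y(r-y)\,\nu(v+y)=\sum_{y=1}^r(2y-r-1)\,F(v+y).
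\]
Apply this with $r=r_k$ and $v=S-Y_k$, divide by $r_k$, take expectations and sum over $k$. We obtain
\[
\E[T\nu(S)]=\E[HF(S)],\quad\text{where}\quad
T=\sum_kY_k(r_k-Y_k),\quad H=\sum_k(2Y_k-r_k-1).
\]
The terms of $H$ are independent, centered and bounded by $r_k$ in absolute value. Those of $T$ are independent, lie in $[0,r_k^2]$ and have mean $(r_k^2-1)/6$. Therefore
\[
\|H\|_2\le\rho,\qquad \E T=\frac{\rho^2-n}6,\qquad
\|T-\E T\|_2\le\Big(\sum_kr_k^4\Big)^{1/2}\le\rho\max_kr_k .
\]
By the Cauchy--Schwarz inequality and \eqref{eq:FV},
\[
\frac{\rho^2-n}6\,|b|=\big|\E[HF(S)]-\E[(T-\E T)\nu(S)]\big|\le2\,\delta_n\rho^2+\rho\max_kr_k .
\]
Multiplying by $|b|\le1$ and using \eqref{eq:one}, we get $(\rho^2-n)b^2/6\le8\,\delta_n\rho^2$. This is \eqref{eq:key}.

\emph{Step 2: mixing over the radii.} Let $R_1,R_2,\dots$ be independent, with
\[
\mathbb P(R_k=r)=2r\big(a(r)-a(r+1)\big),\qquad r\ge1 .
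\]
These numbers are positive, and their sum is $2\sum_{j\ge1}a(j)=1$. A variable which, given $R_k$, is uniform on $\{\pm1,\dots,\pm R_k\}$ takes the value $j\neq0$ with probability $\sum_{r\ge|j|}(a(r)-a(r+1))=a(j)$. We can thus construct the walk so that, given $R=(R_k)_{k\ge1}$, the variable $S_n$ is as in Step~1 with $r_k=R_k$.

By the strong law of large numbers, $n^{-1}\sum_{k\le n}R_k^2\to\E[R_1^2]\in(1,\infty]$ almost surely. So \eqref{eq:key} shows that $\E[\nu(S_n)\mid R]\to0$ almost surely. Dominated convergence gives $\E[\nu(S_n)]\to0$.
\end{proof}

\begin{remark}
The exact form of the power law was not used. The proof applies to every symmetric probability $a$ on $\Z\setminus\{0\}$ with $a(1)\ge a(2)\ge\cdots$ and $a(2)>0$.
\end{remark}

The second lemma separates space from time. Write $\Phi g=\varphi\star g$, and set
\[
h_0(t)=t,\qquad h_n=\Phi^nh_0,\qquad h=\sum_{n\ge0}h_n .
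\]

\begin{lemma}\label{lem:expansion}
Under Assumption~\ref{hyp}, the function $h$ is locally bounded and, for all $i\in\Z$ and $t\ge0$,
\begin{equation}\label{eq:main}
\E\Big|Z^i_t-\sum_{n\ge0}(A^n\mu)_i\,h_n(t)\Big|
\le\|\mu\|_\infty^{1/2}\sum_{n\ge0}A^{2n}(i,i)^{1/2}\,\big(\Phi^n\sqrt h\,\big)(t).
\end{equation}
\end{lemma}

\begin{proof}
Let $m^j_t=\E[Z^j_t]$ and $M^j_t=Z^j_t-\int_0^t\lambda^j_s\,ds$. The counting processes $Z^j$ are integrable and have no common jumps. Hence the $M^j$ are centered square-integrable martingales with $\E[M^j_tM^k_t]=\mathbf 1_{\{j=k\}}m^j_t$. By Fubini's theorem, $Z=\mu h_0+M+\Phi AZ$. Iterating,
\begin{equation}\label{eq:iterate}
Z^i_t=\sum_{n<N}(A^n\mu)_i\,h_n(t)+\sum_{n<N}\Phi^n(A^nM)^i(t)+\Phi^N(A^NZ)^i(t).
\end{equation}

To control the remainder, choose $\beta>0$ so large that $K\Lap_\varphi(\beta)<1$. By induction, $(\Phi^N1)(t)\le e^{\beta t}\Lap_\varphi(\beta)^N$. In particular, $h$ is locally bounded. By \eqref{eq:weights} and \eqref{eq:class},
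\[
\E\big[\Phi^N(A^NZ)^i(t)\big]\le(A^Nm_t)_i\,(\Phi^N1)(t)
\le\frac{e^{\beta t}}{p_i}\big(K\Lap_\varphi(\beta)\big)^N\sum_jp_jm^j_t\underset{N\to\infty}{\longrightarrow}0 .
\]
As $\E|M^j_s|\le2m^j_s$, the same bound shows that the sums and integrals in \eqref{eq:iterate} converge absolutely in $L^1$, which justifies the iteration.

Taking expectations in \eqref{eq:iterate} and letting $N\to\infty$ gives $m^i_t=\sum_n(A^n\mu)_ih_n(t)\le\|\mu\|_\infty h(t)$ for all $i$ and $t$. By orthogonality and the symmetry of $A$,
\[
\E\big|(A^nM_s)^i\big|\le\Big(\sum_jA^n(i,j)^2m^j_s\Big)^{1/2}
\le\big(\|\mu\|_\infty\,A^{2n}(i,i)\,h(s)\big)^{1/2}.
\]
Use this bound on the second sum in \eqref{eq:iterate} and let $N\to\infty$.
\end{proof}

The third lemma concerns only time.

\begin{lemma}\label{lem:time}
Let $\varphi$, $\theta$ and $\bar m$ be as in Theorem~\ref{thm:sup}. Let $g\ge0$ be measurable with $e^{-\theta t/2}g(t)$ bounded, and let $(\gamma_n)$ be a real sequence with a finite limit $\gamma$. Then $e^{-\theta t}\sum_{n\ge0}\gamma_n(\Phi^ng)(t)$ is bounded on $[0,\infty)$ and tends to $\gamma\Lap_g(\theta)/\bar m$ as $t\to\infty$.
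\end{lemma}

\begin{proof}
The functions $f(t)=e^{-\theta t}\varphi(t)$ and $u_0(t)=e^{-\theta t}g(t)$ are bounded by decaying exponentials, and $f$ is a probability density with mean $\bar m$. Put
\[
u_n(t)=e^{-\theta t}(\Phi^ng)(t)=(f^{\star n}\star u_0)(t)\ge0 .
\]
Each $u_n$ tends to $0$ at infinity by dominated convergence. By the renewal theorem (Lemma~\ref{lem:renewal}), $\sum_nu_n$ is bounded and tends to $\ell=\Lap_g(\theta)/\bar m$. So $\sum_n\gamma_nu_n$ is bounded and, for every $N$,
\[
\limsup_{t\to\infty}\Big|\sum_{n\ge0}(\gamma_n-\gamma)u_n(t)\Big|\le\ell\sup_{n\ge N}|\gamma_n-\gamma| .
\]
Let $N\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sup}]
We apply Lemma~\ref{lem:time} three times.

With $g=h_0$ and $\gamma_n=1$, it shows that $e^{-\theta t}h(t)$ is bounded.

We may therefore take $g=\sqrt h$ and $\gamma_n=A^{2n}(i,i)^{1/2}$. Here $\gamma_n\to0$ by Lemma~\ref{lem:space}, so the right-hand side of \eqref{eq:main} is $o(e^{\theta t})$.

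Finally, take $g=h_0$ and $\gamma_n=(A^n\mu)_i$. Here $\gamma_n\to\bar\mu$ by Lemma~\ref{lem:space}, and $\Lap_{h_0}(\theta)=\theta^{-2}$, so
\[
e^{-\theta t}\sum_{n\ge0}(A^n\mu)_i\,h_n(t)\underset{t\to\infty}{\longrightarrow}\frac{\bar\mu}{\theta^2\bar m}.
\]
The theorem now follows from \eqref{eq:main}.
\end{proof}

\section{Proof in the subcritical regime: Theorem~\ref{thm:sub}}\label{sec:sub}

\begin{proof}[Proof of Theorem~\ref{thm:sub}]
We have $h_0(t)/t=1$. For $n\ge1$, the ratio
\[
\frac{h_n(t)}t=\int_0^t\varphi^{\star n}(s)\Big(1-\frac st\Big)\,ds
\]
increases to $I^n$ as $t\to\infty$. Hence $t^{-1}\sum_n(A^n\mu)_ih_n(t)\to(Q\mu)_i$ by monotone convergence, and $h(t)\le t/(1-I)$. The latter bound gives $(\Phi^n\sqrt h\,)(t)\le I^n\sqrt{t/(1-I)}$. Since $A^{2n}(i,i)\le1$, the right-hand side of \eqref{eq:main} is $O(\sqrt t\,)$. Divide \eqref{eq:main} by $t$ to conclude.
\end{proof}

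\appendix

\section{A technical lemma}\label{app}

The following is a form of the classical key renewal theorem (see \cite[Chapter~XI]{Feller}). Under exponential bounds it has a short Fourier proof, of the type that goes back to Paley and Wiener \cite{PW}. We include it for completeness.

\begin{lemma}\label{lem:renewal}
Let $f$ and $u_0$ be non-negative measurable functions on $[0,\infty)$, both bounded by $Ce^{-\eta t}$ for some $C,\eta>0$. Suppose that $\int_0^\infty f=1$, and put $\bar m=\int_0^\infty tf(t)\,dt$. Then $u=u_0+\sum_{n\ge1}f^{\star n}\star u_0$ is bounded, and $u(t)\to\ell:=\bar m^{-1}\int_0^\infty u_0$ as $t\to\infty$.
\end{lemma}

\begin{proof}
For $x>0$ we have $\Lap_u(x)=\Lap_{u_0}(x)/(1-\Lap_f(x))<\infty$. So $u$ is locally integrable, and $u=u_0+f\star u$ is finite everywhere. The function $v=u-\ell$ satisfies
\[
v=w+f\star v,\qquad\text{where}\quad w(t)=u_0(t)-\ell\int_t^\infty f(s)\,ds .
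\]
Here $|w(t)|\le C'e^{-\eta t}$, and $\Lap_w(0)=0$ by the choice of $\ell$. For $\operatorname{Re}z>0$,
\[
\Lap_v(z)=\frac{\Lap_w(z)}{1-\Lap_f(z)} .
\]

The numerator and denominator are holomorphic for $\operatorname{Re}z>-\eta$. Since $f$ is a probability density, the only zero of the denominator in the strip $0\le\operatorname{Re}z\le1$ is $z=0$. This zero is simple because $\bar m>0$, so the quotient extends continuously to the closed strip. Moreover, $\Lap_f(x+\mathrm iy)\to0$ as $|y|\to\infty$ by the Riemann--Lebesgue lemma. The convergence is uniform in $x\in[0,1]$, because the functions $e^{-xt}f(t)$ form a compact subset of $L^1$. Hence there is a constant $D$ such that
\[
|\Lap_v(x+\mathrm iy)|\le D\,\mathbf 1_{\{|y|\le D\}}+2\,|\Lap_w(x+\mathrm iy)|
\qquad(0<x\le1,\ y\in\mathbb R).
\]
As $w\in L^2$, Plancherel's theorem bounds $\int_0^\infty e^{-2xt}v(t)^2\,dt$ uniformly in $x\in(0,1]$. Letting $x\downarrow0$ gives $v\in L^2$.

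By Jensen's inequality, $(f\star v)(t)^2\le\int_0^tf(t-s)v(s)^2\,ds$. The right-hand side is bounded, and it tends to $0$ by dominated convergence. So $v=w+f\star v$ is bounded and tends to $0$.
\end{proof}

\end{document}
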